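\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\mumin}{\mu_{\mathsf{min}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\spn}{\mathsf{sp}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\nrm}[1]{\|#1\|_\infty}
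\newcommand{\stb}{\mathsf b}
\newcommand{\stg}{\mathsf g}
\newcommand{\stc}{\mathsf c}

\title{Sample Complexity of Asynchronous Q-Learning:\\ Below the Fourth Power of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical Q-learning with a constant learning rate on one Markovian trajectory. Let $H=\frac1{1-\gamma}$ be the effective horizon and $\mumin$ the smallest stationary state-action probability. The best known sample complexity for entrywise accuracy $\eps$ has leading term $H^4/(\mumin\eps^2)$. We replace $H^4/\mumin$ by the product of three quantities attached to the instance: a coverage cost of the optimal policy, the variance of near-optimal policies, and the entropy of near-optimal policies. In particular, for $\eps\le1$ and up to logarithmic factors,
\[
\frac{H^2\min\{H,1+\thit\}}{\mumin\eps^2}\cdot\min\Big\{H,\,1+\frac{\eps}{\gap}\Big\}+\thit
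\]
samples suffice, where $\thit$ is the hitting time of the behavior chain and $\gap\ge0$ is the smallest action gap. The bound is never worse than the existing ones. It improves on them for every Markov decision process with $\thit\ll H$. It also saves a full factor of $H$ once $\eps\le\gap$, and in that regime the last iterate is minimax optimal, with no averaging or variance reduction. The learning rate need not depend on $\gap$ or $\thit$. We prove matching lower bounds at large sample sizes.
\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} keeps a single table and revises one entry of it after each observed transition. In the asynchronous setting the transitions come from one trajectory of a behavior policy. The basic question is how long this trajectory must be for the table to be $\eps$-close to the optimal Q-function in every entry.

Write $H=\frac1{1-\gamma}$ for the effective horizon, $\mumin$ for the smallest stationary probability of a state-action pair, and $\tmix$ for the mixing time. The main theorem of \citet{li2022} gives the sample complexity $\Ot\big(\frac{H^5}{\mumin\eps^2}+\frac{H\tmix}{\mumin}\big)$. \citet{li2024} lowered $H^5$ to $H^4$, and \citet{pengQ} recently replaced the second term by a hitting time. Both of the later papers exhibit Markov decision processes (MDPs) on which the fourth power is necessary. Variance reduction attains $H^3$, so the classical algorithm is usually regarded as suboptimal by a factor of $H$.

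These lower bounds rest on particular MDPs, while the upper bounds charge every MDP the same price. This leads to the following question.
\begin{itemize}
\item[]\emph{Which features of an MDP force Q-learning to pay $H^4$, and what does it pay without them?}
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Reference & Setting & Sample complexity\\
\midrule
\citet{qu} & any MDP & $\frac{H^5\tmix}{\mumin^2\eps^2}$\\
\citet[Theorem 1]{li2022} & any MDP & $\frac{H^5}{\mumin\eps^2}+\frac{H\tmix}{\mumin}$\\
\citet{li2024} & any MDP & $\frac{H^4}{\mumin\eps^2}+\frac{H\tmix}{\mumin}$\\
\citet{pengQ} & any MDP & $\frac{H^4}{\mumin\eps^2}+\mathfrak h_\star$\\
\textbf{This work (Corollary \ref{cor:main})} & any MDP & $\frac{H^3\min\{H,1+\thit\}}{\mumin\eps^2}+\thit$\\
\textbf{This work (Corollary \ref{cor:main})} & $\gap\ge\eps$ & $\frac{H^2\min\{H,1+\thit\}}{\mumin\eps^2}+\thit$\\
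\bottomrule
\end{tabular}
\caption{Guarantees for classical asynchronous Q-learning when $\eps\le1$, without logarithmic factors. Here $\mathfrak h_\star$ is the largest mean hitting time of the reversed state-action chain. One has $\thit\le2\mathfrak h_\star$ and $\thit\le2\tmix/\mumin$.}
\label{tab}
\end{table}

\subsection{Main contributions}

We analyze the same algorithm as \citet[Theorem 1]{li2022}: zero initialization, a constant learning rate, and the last iterate as output. Theorem~\ref{thm:main} shows that its sample complexity is at most
\begin{equation}\label{eq:intro}
\Ot\Big(\frac{\kappa\, v_\eps\,(1+\cE_\eps)}{\eps^2}+\frac{\kappa H(\spn+\eps)}{\eps}+\thit\Big),
\end{equation}
where $\spn\le\min\{H,\thit\}$ is the span of the optimal value function. The leading term has three factors.
\begin{itemize}
\item The \emph{coverage cost} $\kappa\le H/\mumin$ sums inverse stationary probabilities along the optimal policy.
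\item The \emph{variance} $v_\eps\le4H\spn$ is, up to a one-step term, the largest cumulative variance of an $\eps$-optimal policy.
\item The \emph{entropy} $\cE_\eps\le H\log|\cA|$ is the largest cumulative entropy of an $\eps$-optimal policy.
\end{itemize}
The product reaches $H^4/\mumin$ only if all three are as large as possible. Theorem~\ref{thm:lower} shows that the resulting dependence on the horizon, the mixing time, $\mumin$ and the action gap is sharp.

\paragraph{Comparisons with past results.}
Up to logarithmic factors, \eqref{eq:intro} implies each earlier bound in Table~\ref{tab}. It goes beyond them in two ways. First, with no additional assumption, it lowers the leading term to
\[
\frac{H^3}{\mumin\eps^2}\min\Big\{H,\frac{\tmix}{\mumin}\Big\}.
\]
For a fixed transition kernel and behavior policy, the growth in $H$ is therefore at most cubic. Second, when the action gap is at least $\eps$, another factor of $H$ disappears. The classical algorithm then matches or beats the guarantee $\Ot\big(\frac{H^3}{\mumin\eps^2}+\frac{H\tmix}{\mumin}\big)$ for variance-reduced Q-learning \citep[Theorem 4]{li2022}.

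The supremum of \eqref{eq:intro} over all MDPs remains of order $H^4$, as the known lower bounds require. The additive hitting-time term is due to \citet{pengQ}. Our contribution concerns the leading term.

\subsection{Paper organization and notation}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:main} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:related} discusses earlier work. The proofs occupy Sections~\ref{sec:analysis} and~\ref{sec:lowerproof}, with supporting lemmas in the appendix.

Inequalities and functions of vectors are understood entrywise, and $\one$ is the all-one vector. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $\Ot$ hides logarithmic factors in $H$, $1/\mumin$, $1/\eps$ and $1/\delta$.

\section{Models and background}\label{sec:model}

Consider an MDP with finite state space $\cS$, finite action space $\cA$, transition kernel $P$, deterministic rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Let $\cX=\cS\times\cA$. For $x\in\cX$ and $f:\cS\to\mathbb R$, denote by $P_xf$ and $\Var_x(f)$ the mean and variance of $f$ under $P(\cdot\,|\,x)$.

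\paragraph{Value functions and action gaps.}
Policies are stationary and may be randomized. We write $\E^\pi_s$ for the expectation under policy $\pi$ started at $s$, and $V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tr(s_t,a_t)$. The optimal functions take values in $[0,H]$ and satisfy
\[
Q^\star(x)=r(x)+\gamma P_xV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).
\]
Fix a deterministic optimal policy $\pi^\star$ and abbreviate $s^\star=(s,\pi^\star(s))$. Let $P^\star$ be the stochastic matrix on $\cX$ with $P^\star(x,s^\star)=P(s\,|\,x)$. Define
\[
g(s,a)=V^\star(s)-Q^\star(s,a),\qquad \sigma^2(x)=\gamma^2\Var_x(V^\star),\qquad \spn=\max V^\star-\min V^\star .
\]
The action gap is $\gap=\min_s\min_{a\ne\pi^\star(s)}g(s,a)$. It is zero if some state has two optimal actions, and infinite if $|\cA|=1$. A telescoping sum gives
\begin{equation}\label{eq:pd}
V^\star(s)-V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tg(s_t,a_t).
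\end{equation}

\paragraph{Sample trajectory and behavior policy.}
The data $x_t=(s_t,a_t)$, $t\ge0$, are generated by a behavior policy $\pi_{\mathsf b}$ from an arbitrary initial distribution.

\begin{assumption}\label{as}
The Markov chain $(x_t)$ is irreducible on $\cX$.
\end{assumption}

Periodic chains are allowed. Let $\mu$ be the stationary distribution, $\mu(s)=\sum_a\mu(s,a)$ and $\mumin=\min_x\mu(x)$. Let $h(s,u)$ be the mean time the behavior policy takes to reach state $u$ from state $s$, and put $\thit=\max_{s,u}h(s,u)$. For an aperiodic chain, $\tmix$ is the first time $t\ge1$ at which the law of $x_t$ is within total variation distance $1/4$ of $\mu$ from every start. Appendix~\ref{app:mc} recalls why $\thit\le2\tmix/\mumin$.

\paragraph{Three measures of complexity.}
The cumulative variance and the cumulative entropy of a policy are
\[
W^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\sigma^2(s_t,a_t),\qquad
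\Ent^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\log\frac1{\pi(a_t\,|\,s_t)} .
\]
With both suprema taken over all pairs $(\pi,s)$ such that $V^\pi(s)\ge V^\star(s)-\eps$, define
\begin{equation}\label{eq:measures}
\kappa=\big\|(I-\gamma P^\star)^{-1}\mu^{-1}\big\|_\infty,\qquad
v_\eps=\nrm{\sigma^2}+\sup W^\pi(s),\qquad
\cE_\eps=\sup\Ent^\pi(s).
\end{equation}
Here $\mu^{-1}$ is the vector with entries $1/\mu(x)$.

\section{Asynchronous Q-learning on a single Markovian trajectory}\label{sec:main}

\subsection{Algorithm}

Given a learning rate $\eta\in(0,1]$, the algorithm starts from $Q_0=0$ and sets
\begin{equation}\label{eq:Q}
Q_{t+1}(x_t)=(1-\eta)Q_t(x_t)+\eta\big(r(x_t)+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a).
\end{equation}
The other entries do not change. All iterates lie in $[0,H]^\cX$.

\subsection{Theoretical guarantees for asynchronous Q-learning}

\begin{theorem}[Asynchronous Q-learning]\label{thm:main}
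Let Assumption~\ref{as} hold, and let $0<\eps\le H$ and $0<\delta<1$. Put $L=\log\frac{8H}{\mumin^2\eps\delta}$. Then $\nrm{Q_T-Q^\star}\le\eps$ with probability at least $1-\delta$ whenever
\begin{subequations}
\begin{align}
\eta&\le\eta_\eps:=\frac1{512}\min\Big\{\frac{\eps^2}{v_\eps(\cE_\eps+L)},\ \frac{\eps}{(\spn+\eps)(H+\cE_\eps+L)}\Big\},\label{eq:eta}\\
T&\ge50\Big(\frac\kappa\eta+\thit\Big)L.\label{eq:T}
\end{align}
\end{subequations}
\end{theorem}

The choice $\eta=\eta_\eps$ gives \eqref{eq:intro}. The next proposition, proved in Appendix~\ref{app:prop}, relates the quantities in \eqref{eq:measures} to more familiar ones.

\begin{proposition}\label{prop}
The following bounds hold.
\begin{enumerate}
\item[(a)] With $\mu^\star=\min_s\mu(s^\star)$, one has $\frac1\mumin\le\kappa\le\frac1\mumin+\frac{\gamma H}{\mu^\star}\le\frac H\mumin$.
\item[(b)] $\spn\le\min\{H,\thit\}$ and $v_\eps\le4H\spn$.
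\item[(c)] $\cE_\eps\le H\log|\cA|$. Moreover, for $\Delta>0$, let $\cS_\Delta$ be the set of states at which some action $a\ne\pi^\star(s)$ has $g(s,a)<\Delta$. Let $N_\Delta$ be the supremum of $\E^\pi_s\sum_t\gamma^t\one\{s_t\in\cS_\Delta\}$ over the pairs $(\pi,s)$ used in \eqref{eq:measures}. Then
\[
\cE_\eps\le1+N_\Delta\log|\cA|+\frac\eps\Delta\log(H|\cA|).
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:main}
Run \eqref{eq:Q} for $T$ steps with $\eta=\frac{100HL}{\mumin T}$. For $0<\eps\le1$, the conclusion of Theorem~\ref{thm:main} holds as soon as $T$ exceeds
\begin{equation}\label{eq:cor}
\Ot\Big(\frac{mH^2D}{\mumin\eps^2}+\thit\Big),\qquad\text{where}\quad D=\min\{H,1+\thit\},\quad m=\min\Big\{H,1+\frac\eps\gap\Big\}.
\end{equation}
For $1<\eps\le H$, it holds as soon as $T$ exceeds $\Ot\big(\frac{H^4}{\mumin\eps^2}+\thit\big)$.
\end{corollary}

\begin{proof}
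Since $\kappa\le H/\mumin$, both conditions of Theorem~\ref{thm:main} hold if $T\ge100L\max\{\thit,\frac{H}{\mumin\eta_\eps}\}$. The set $\cS_\Delta$ is empty for $\Delta\le\gap$. Proposition~\ref{prop} therefore gives $\cE_\eps=\Ot(m)$ and
\[
1/\eta_\eps=\Ot\big(mHD/\eps^2+H(D+\eps)/\eps\big).
\]
The first term dominates when $\eps\le1$. Both terms are $\Ot(H^3/\eps^2)$ when $\eps\le H$.
\end{proof}

\paragraph{Dependency on the effective horizon.}
The four powers of $H$ in earlier bounds have separate origins. One comes from $\kappa$, two from $v_\eps$, and one from $\cE_\eps$. Only the last is caused by the maximum in \eqref{eq:Q}. By Proposition~\ref{prop}(c), it is paid in full only if a near-optimal policy can spend a sizeable share of its time at states with nearly tied actions. Ties at states that are seldom visited cost little, even though they make $\gap$ zero.

\paragraph{Dependency on the mixing time.}
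In earlier bounds, fast mixing only shortens the burn-in. Here it also reduces the leading term. If the behavior policy moves quickly between states, then no state can be worth much more than another, and the noise in \eqref{eq:Q} is small.

\paragraph{Dependency on $\mumin$.}
By Proposition~\ref{prop}(a), a rarely sampled suboptimal action contributes $1/\mumin$ to $\kappa$, and not $H/\mumin$. Theorem~\ref{thm:main} thus gains up to another factor of $H$ when the behavior policy favors optimal actions.

\paragraph{Choice of the learning rate.}
The rate in Corollary~\ref{cor:main} involves neither $\gap$ nor $\thit$, so the gains in \eqref{eq:cor} need no extra tuning. The gain from a small $\kappa$ does require a correspondingly smaller rate.

\subsection{A special case: a unique optimal policy}

For any fixed $P$ and $\gamma$, one has $\gap>0$ for Lebesgue-almost every reward vector. Indeed, a tie forces $Q^\pi(s,a)=V^\pi(s)$ for some deterministic $\pi$ and some $a\ne\pi(s)$. This is a linear equation in $r$ in which $r(s,a)$ has coefficient one.

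When $\eps\le\min\{1,\gap\}$, the bound \eqref{eq:cor} becomes
\[
\Ot\Big(\frac{H^2D}{\mumin\eps^2}+\thit\Big)\le\Ot\Big(\frac{H^3}{\mumin\eps^2}+\thit\Big).
\]
At $\eps=\min\{1,\gap/3\}$ the greedy policy of $Q_T$ is exactly optimal. For $\gap\le1$, Q-learning therefore identifies the optimal policy with leading cost $H^2D/(\mumin\gap^2)$. The earlier bounds in Table~\ref{tab} give at best $H^4/(\mumin\gap^2)$.

\section{Matching lower bounds}\label{sec:lower}

Fix $H\ge2$, $\nu\in(0,1]$ and $t_0\ge1$ such that $D_0:=t_0/\nu$ lies in $[2,H]$. An \emph{instance} consists of an MDP with effective horizon $H$, a behavior policy and an initial state distribution. For a universal constant $C_0$, let $\mathfrak M(\Delta)$ be the class of instances with at most three states and two actions that obey
\[
\mumin\ge\nu/C_0,\qquad \tmix\le C_0t_0,\qquad \gap\ge\Delta .
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
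There are universal constants $c,C_0,C_1>0$ such that the following hold for all $T\ge C_1H^{17}$.
\begin{enumerate}
\item[(a)] Let $m\in[\nu H,H]$ and $\eps=c\sqrt{mH^2D_0/(\nu T)}$. For every $\eta\in(0,1]$, some instance in $\mathfrak M(\eps/m)$ has $\E\nrm{Q_T-Q^\star}>\eps$.
\item[(b)] For every estimator $\widehat Q$ based on $T$ transitions, some instance in $\mathfrak M(1/2)$ has $\E\nrm{\widehat Q-Q^\star}\ge c\sqrt{H^2D_0/(\nu T)}$.
\end{enumerate}
\end{theorem}

On these classes $D\lesssim D_0$, and Corollary~\ref{cor:main} with $\delta=\eps/H$ bounds the mean error by $2\eps$. Both parts thus match \eqref{eq:cor} up to logarithmic factors.

Part (a) with $m=H$ shows that $H^3\tmix/(\mumin^2\eps^2)$ is the right order when $\tmix/\mumin\le H$. Part (a) with $\nu=1/H$ and $t_0=1$ shows that every value $m\in[1,H]$ of the gap factor occurs. Part (b) shows that no algorithm improves on Q-learning once $\eps\le\gap$.

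\section{Related works}\label{sec:related}

\paragraph{Finite-sample $\ell_\infty$ guarantees for Q-learning.}
The closest work is \citet{pengQ}, from which we borrow two things. The first is the plan of the proof, which traps the iterates between deterministic envelopes and treats the initialization through a linear recursion. Monotone comparisons of this kind go back at least to \citet{wainwright}. The second is the hitting-time argument behind Lemma~\ref{lem:init}, in which we only replace $H/\mumin$ by $\kappa$.

Peng's envelopes hold on a high-probability event and pay one standard deviation at each step of the horizon, which yields $H^4$ even without ties. Ours hold in exponential moment, so that errors at different steps can cancel. For policy evaluation, the $H^3$ rate on a Markovian trajectory was proved by \citet{pengTD} with a Poisson equation.

\paragraph{Gaps and overestimation.}
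The upward bias caused by maximizing noisy estimates was pointed out by \citet{thrun}. As $\eta\to0$, the stationary bias is $O(\eta)$ when the optimal policy is unique \citep{zhangxie}, and it can be of order $\sqrt\eta$ otherwise \citep{zhanghuo}. Under gap-type conditions and independent samples, optimal leading terms are known for variance-reduced Q-learning \citep{khamaru} and for averaged Q-learning \citep{xli}. Our results concern the last iterate on a trajectory, and they cover the whole transition from $\gap\le\eps/H$ to $\gap\ge\eps$.

\paragraph{Span, variance and entropy.}
Bounding the span of a value function by travel times is standard \citep{bartlett}, and so is the total-variance argument \citep{azar}. Span-dependent guarantees with a generative model appear in \citet{wainwright} and \citet{wang}. Our upper envelope is built from an entropy-regularized Bellman equation \citep{geist}. \citet{odonoghue} combines such an equation with cumulant generating functions to bound optimal values under a Bayesian posterior. We use a related device for the iterates of Q-learning.

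\section{Analysis of asynchronous Q-learning}\label{sec:analysis}

Until Section~\ref{sec:finish}, the trajectory is stationary and is extended to all $t\in\mathbb Z$. The algorithm still starts at time $0$. We assume \eqref{eq:eta} and put
\[
\tau=\frac{\eps}{16(\cE_\eps+L)},\qquad \beta=\frac\eta\tau,\qquad B=\spn+\eps,\qquad b=\eta HB .
\]
These choices guarantee that
\begin{equation}\label{eq:small}
4\beta v_\eps\le\frac\eps8,\qquad 2\tau\cE_\eps\le\frac\eps8,\qquad \beta B\le\frac14,\qquad b\le\frac\eps{16},\qquad \tau L\le\frac\eps{16},\qquad \eta H\le\frac14 .
\end{equation}

\subsection{Error control under constant learning rates}

We use two linear recursions that, like \eqref{eq:Q}, change only the entry $x_t$ at time $t$:
\begin{align*}
q_{t+1}(x_t)&=(1-\eta)q_t(x_t)+\eta\big(r(x_t)+\gamma q_t(s_{t+1}^\star)\big),& q_0&=H\one,\\
R_{t+1}(x_t)&=(1-\eta)R_t(x_t)+\eta\gamma R_t(s_{t+1}^\star),& R_0&=\one .
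\end{align*}
The sequence $q_t-HR_t$ obeys the first recursion and starts at zero. Since $V_t(s)\ge Q_t(s^\star)$, induction gives
\begin{equation}\label{eq:compare}
Q_t\ge q_t-HR_t .
\end{equation}
The statistical error is controlled by the following result, which involves no mixing or coverage parameter.

\begin{theorem}\label{thm:mgf}
For all $t\ge0$ and $x\in\cX$,
\[
\E\exp\Big(\frac{Q_t(x)-Q^\star(x)-\frac9{16}\eps}{\tau}\Big)\le2,\qquad
\E\exp\Big(\frac{Q^\star(x)-q_t(x)-\frac9{16}\eps}{\tau}\Big)\le2 .
\]
\end{theorem}

The initialization term decays geometrically, as shown in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:init}
Let $\eta H\le1/4$ and $n=\lceil e(8\kappa/\eta+6\thit)\rceil$. Then $\E R_t(x)\le e^{-\lfloor t/n\rfloor}$ for all $t\ge0$ and $x\in\cX$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:mgf}}

\subsubsection{A last-visit decomposition}

The times at which an entry is read are correlated with the samples that built it. The next lemma shows that this correlation costs only one sample per reading.

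For $x\in\cX$ and a time $t$, let $\ell=\max\{i<t:x_i=x\}$ be the last visit to $x$. By stationarity,
\[
\Prob(\ell=t-k,\ s_{\ell+1}=s\mid x_t=x)=\Prob(s_1=s,\ \text{the first return to $x$ is at time }k\mid x_0=x).
\]
Summing over $k$, and using Kac's formula for the mean return time, we obtain
\begin{equation}\label{eq:last}
\Prob(s_{\ell+1}=s\mid x_t=x)=P(s\,|\,x),\qquad \E[t-\ell\mid x_t=x]=1/\mu(x).
\end{equation}

\begin{lemma}\label{lem:last}
Let $\Lambda\ge1$, and let $G$, $\omega$ and $Z_0$ be deterministic and nonnegative. Suppose that for all $x$ and $s$,
\[
Z_0(x)\le G(x,s)\le\Lambda,\qquad P_xG(x,\cdot)\le1,\qquad \sum_a\omega(s,a)\le1/\Lambda .
\]
Let $Z_t\in[0,\infty)^\cX$ be a function of $(x_i)_{0\le i\le t}$. Suppose that $Z_{t+1}(x)=Z_t(x)$ for $x\ne x_t$, and that
\begin{equation}\label{eq:Z}
Z_{t+1}(x_t)\le G(x_t,s_{t+1})\Big\{(1-\eta)Z_t(x_t)+\eta\gamma\sum_a\omega(s_{t+1},a)Z_t(s_{t+1},a)+\eta(1-\gamma)\Big\}.
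\end{equation}
Then for all $t\ge0$ and $x,y\in\cX$,
\[
\E[Z_t(x)\mid x_t=x]\le1\qquad\text{and}\qquad \E[Z_t(x)\mid x_t=y]\le\Lambda .
\]
\end{lemma}

\begin{proof}
Assume that both bounds hold at the times $0,\dots,t-1$. For $i<t$ and $s\in\cS$, consider the event
\[
\mathcal B=\{\ell=i,\ s_{i+1}=s,\ x_t=y\}
\]
and suppose it has positive probability. We claim that $\E[Z_t(x)\mid\mathcal B]\le G(x,s)$.

If $i<0$, then $Z_t(x)=Z_0(x)$ on $\mathcal B$, and the claim holds by hypothesis.

If $i\ge0$, then $Z_t(x)=Z_{i+1}(x)$ on $\mathcal B$. The event $\mathcal B$ is contained in $\{x_i=x\}$ and is determined by $(x_j)_{j\ge i}$. The Markov property therefore gives $\E[Z_i\mid\mathcal B]=\E[Z_i\mid x_i=x]$. By the induction hypothesis, the braces in \eqref{eq:Z} at time $i$ have conditional mean at most
\[
(1-\eta)+\eta\gamma\Lambda^{-1}\Lambda+\eta(1-\gamma)=1 .
\]
This proves the claim.

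Averaging over $i$ and $s$ yields
\[
\E[Z_t(x)\mid x_t=y]\le\E[G(x,s_{\ell+1})\mid x_t=y]\le\Lambda .
\]
When $y=x$, the middle term equals $P_xG(x,\cdot)\le1$ by \eqref{eq:last}.
\end{proof}

\subsubsection{A one-step inequality}

Let $\psi(z)=z-z^2/(2\eps)$ on $[0,\eps/2]$. This function is concave, vanishes at zero, and has slope in $[1/2,1]$. Its curvature will pay for the variance of the envelope itself.

\begin{lemma}\label{lem:step}
Let $u:\cS\to[0,\eps/4]$ and $w(x)=4\beta\sigma^2(x)+\gamma P_xu$, so that $0\le w\le\eps/2$ by \eqref{eq:small}. Define
\[
\xi_\pm(x,s)=\pm\gamma\big(V^\star(s)-P_xV^\star\big)+\gamma\psi(u(s))-\psi(w(x)).
\]
Then $\xi_\pm\le B$ and $P_xe^{\beta\xi_\pm(x,\cdot)}\le1$ for all $x$.
\end{lemma}

\begin{proof}
Fix $x$ and write $\xi=\xi_\pm(x,\cdot)$. Since $\psi$ is quadratic,
\[
P_x\psi(u)=\psi(P_xu)-\Var_x(u)/(2\eps).
\]
The slope bound and concavity give
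\[
\psi(w(x))\ge\psi(\gamma P_xu)+2\beta\sigma^2(x)\ge\gamma\psi(P_xu)+2\beta\sigma^2(x).
\]
These two relations bound the mean of $\xi$, and the 1-Lipschitz property of $\psi$ bounds its variance:
\[
P_x\xi\le-2\beta\sigma^2(x)-\frac{\gamma}{2\eps}\Var_x(u),\qquad
\Var_x(\xi)\le2\sigma^2(x)+2\gamma^2\Var_x(u).
\]
As $\beta\le\frac1{4B}\le\frac1{4\eps}$, it follows that $P_x\xi\le-\beta\Var_x(\xi)\le0$.

Next, $|\xi-P_x\xi|\le B$, and so $\xi\le B$. Finally, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
\[
P_xe^{\beta\xi}\le\exp\big(\beta P_x\xi+\beta^2\Var_x(\xi)\big)\le1 .\qedhere
\]
\end{proof}

\subsubsection{The upper envelope}

\paragraph{An entropy-regularized equation.}
Let $(u,w)$ solve
\begin{equation}\label{eq:soft}
w(x)=4\beta\sigma^2(x)+\gamma P_xu,\qquad u(s)=2\tau\log\sum_a\exp\Big(\frac{w(s,a)-g(s,a)}{2\tau}\Big).
\end{equation}
These equations define a $\gamma$-contraction in $u$. It preserves nonnegativity because $g(s^\star)=0$. Hence the solution exists and $u\ge0$.

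Define the policy
\[
\pi(a\,|\,s)=\exp\Big(\frac{w(s,a)-g(s,a)-u(s)}{2\tau}\Big).
\]
For every $a$ we have $u(s)=w(s,a)-g(s,a)-2\tau\log\pi(a\,|\,s)$. Averaging over $a\sim\pi(\cdot\,|\,s)$, iterating and using \eqref{eq:pd}, we get
\begin{equation}\label{eq:u}
u(s)=4\beta W^\pi(s)+2\tau\Ent^\pi(s)-\lambda,\qquad \lambda:=V^\star(s)-V^\pi(s).
\end{equation}

We next show that
\begin{equation}\label{eq:scale}
W^\pi(s)\le v_\eps\max\{1,\lambda/\eps\},\qquad \Ent^\pi(s)\le\cE_\eps\max\{1,\lambda/\eps\}.
\end{equation}
This is immediate if $\lambda\le\eps$. Otherwise, let $d^\pi(x)=\E^\pi_s\sum_t\gamma^t\one\{x_t=x\}$ be the occupancy measure of $\pi$, and put
\[
d=\frac\eps\lambda d^\pi+\Big(1-\frac\eps\lambda\Big)d^{\pi^\star}.
\]
The measure $d$ satisfies the linear flow equations for occupancy measures from $s$. It is therefore the occupancy measure of the policy $\pi'(a\,|\,s')\propto d(s',a)$. By \eqref{eq:pd}, $V^{\pi'}(s)=V^\star(s)-\eps$.

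The cumulative variance is a nonnegative linear function of the occupancy measure. The cumulative entropy equals $\sum_{s',a}d(s',a)\log\frac{\sum_{a'}d(s',a')}{d(s',a)}$, which is nonnegative and, by the log-sum inequality, concave in $d$. Hence $W^{\pi'}(s)\ge\frac\eps\lambda W^\pi(s)$ and $\Ent^{\pi'}(s)\ge\frac\eps\lambda\Ent^\pi(s)$. This proves \eqref{eq:scale}.

Combining \eqref{eq:small}, \eqref{eq:u} and \eqref{eq:scale} gives $u(s)\le\frac14\max\{\eps,\lambda\}-\lambda\le\eps/4$. Thus Lemma~\ref{lem:step} applies to $(u,w)$.

\paragraph{The exponential moment.}
Define the nonnegative vectors
\[
\overline Q=Q^\star+\psi(w)+\gamma b\one,\qquad \overline V=V^\star+\psi(u)+b\one .
\]
They satisfy $r(x)+\gamma\overline V(s)-\overline Q(x)=\xi_+(x,s)$. We apply Lemma~\ref{lem:last} with
\[
Z_t=e^{(Q_t-\overline Q)/\tau},\qquad G=e^{\beta\xi_+},\qquad \omega(s,a)=e^{(\overline Q(s,a)-\overline V(s))/\tau},\qquad \Lambda=e^{\beta B}.
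\]
Its hypotheses are checked in three steps.
\begin{itemize}
\item Lemma~\ref{lem:step} gives $G\le\Lambda$ and $P_xG(x,\cdot)\le1$. Also $\eta\xi_+(x,s)\ge-\eta\overline Q(x)\ge-\overline Q(x)$, so that $Z_0(x)\le G(x,s)$.

\item By concavity of $\psi$, and since $g\ge0$, $\psi'\le1$ and $(1-\gamma)b=\eta B$,
\[
\overline Q(s,a)-\overline V(s)\le\psi'(u(s))\big(w(s,a)-u(s)-g(s,a)\big)-\eta B .
\]
The expression multiplying $\psi'(u(s))$ equals $2\tau\log\pi(a\,|\,s)\le0$, and $\psi'\ge1/2$. Hence $\omega(s,a)\le\pi(a\,|\,s)/\Lambda$.

\item For $x=x_t$ and $s=s_{t+1}$, the update \eqref{eq:Q} reads
\[
(Q_{t+1}-\overline Q)(x)=\Big[(1-\eta)(Q_t-\overline Q)(x)+\eta\gamma(V_t-\overline V)(s)+\eta(1-\gamma)\cdot0\Big]+\eta\xi_+(x,s).
\]
The bracket is a convex combination. Bounding a maximum by a sum gives
\[
e^{(V_t-\overline V)(s)/\tau}\le\sum_a\omega(s,a)Z_t(s,a).
\]
Now \eqref{eq:Z} follows from the convexity of $z\mapsto e^{z/\tau}$.
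\end{itemize}
We conclude that $\E Z_t(x)\le\Lambda\le e^{1/4}\le2$. Since $\overline Q\le Q^\star+\frac9{16}\eps\one$, the first bound of Theorem~\ref{thm:mgf} follows.

\subsubsection{The lower envelope}

Now take $u=4\beta W^{\pi^\star}$, which lies in $[0,\eps/8]$ by \eqref{eq:small}. Define $w$ as in Lemma~\ref{lem:step}, so that $w(s^\star)=u(s)$. Put
\[
\underline Q=Q^\star-\psi(w)-\gamma b\one,\qquad \underline V=V^\star-\psi(u)-b\one .
\]
Then $\underline Q(x)-r(x)-\gamma\underline V(s)=\xi_-(x,s)$ and $\underline V(s)=\underline Q(s^\star)-\eta B$. For $x=x_t$ and $s=s_{t+1}$, it follows that
\[
(\underline Q-q_{t+1})(x)=(1-\eta)(\underline Q-q_t)(x)+\eta\gamma\big((\underline Q-q_t)(s^\star)-\eta B\big)+\eta\xi_-(x,s).
\]
By convexity, \eqref{eq:Z} holds with
\[
Z_t=e^{(\underline Q-q_t)/\tau},\qquad G=e^{\beta\xi_-},\qquad \omega(s,a)=\one\{a=\pi^\star(s)\}/\Lambda,\qquad \Lambda=e^{\beta B}.
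\]
Lemma~\ref{lem:step} again gives $G\le\Lambda$ and $P_xG(x,\cdot)\le1$. Since $r(x)+\gamma\underline V(s)\le H$ and $\underline Q(x)\le H$, we have
\[
\eta\xi_-(x,s)\ge\eta(\underline Q(x)-H)\ge\underline Q(x)-H,
\]
which means $Z_0(x)\le G(x,s)$. Lemma~\ref{lem:last} yields $\E Z_t(x)\le2$. As $\underline Q\ge Q^\star-\frac9{16}\eps\one$, the second bound of Theorem~\ref{thm:mgf} follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Fix $x\in\cX$, and keep the trajectory stationary for now. By Theorem~\ref{thm:mgf}, Markov's inequality and $\tau L\le\eps/16$, each of the events
\[
Q_T(x)>Q^\star(x)+\tfrac58\eps\qquad\text{and}\qquad q_T(x)<Q^\star(x)-\tfrac58\eps
\]
has probability at most $2e^{-L}\le\mumin^2\delta/4$.

Condition \eqref{eq:T} implies $T\ge2nL$, and so $\lfloor T/n\rfloor\ge L$. Lemma~\ref{lem:init} then gives
\[
\Prob\big(HR_T(x)>\eps/4\big)\le4He^{-L}/\eps=\mumin^2\delta/2 .
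\]
Outside these three events, \eqref{eq:compare} shows that $|Q_T(x)-Q^\star(x)|\le\eps$.

There are at most $1/\mumin$ pairs, so the failure probability under a stationary start is at most $\mumin\delta$. Any other law of $x_0$ has density at most $1/\mumin$ with respect to $\mu$. The failure probability under that law is therefore at most $\delta$.\qed

\section{Analysis of the lower bounds (proof of Theorem~\ref{thm:lower})}\label{sec:lowerproof}

\subsection{A family of hard instances}

Let $m\in[\nu H,H]$, and note that $m\ge\nu D_0\ge1$. Put
\[
\alpha=\frac m{2H},\qquad \theta=\frac1{2t_0},\qquad p_0=\frac{H}{2mD_0}\le\theta .
\]
For $p\in[p_0/2,p_0]$ and $\Delta\in[0,1/2]$, the MDP $\mathcal M(p,\Delta)$ has a bad state $\stb$, a good state $\stg$ and a choice state $\stc$. The behavior policy is uniform over the two actions.
\begin{center}
\begin{tabular}{lll}
\toprule
Pair & Reward & Next state\\
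\midrule
$(\stb,1)$, $(\stb,2)$ & $1/2$, $0$ & $\stg$ with probability $1/D_0$, otherwise $\stb$\\
$(\stg,1)$ & $1$ & $\stc$ with probability $\alpha$, otherwise $\stg$\\
$(\stg,2)$ & $0$ & $\stb$ with probability $\theta$, otherwise $\stc$\\
$(\stc,1)$, $(\stc,2)$ & $1$, $1-\Delta$ & $\stb$ with probability $p$, otherwise $\stg$\\
\bottomrule
\end{tabular}
\end{center}
The following properties are verified in Appendix~\ref{app:hard}. The implied constants in this section do not depend on $c$, $C_0$ or $C_1$.

\begin{lemma}\label{lem:hard}
The MDP $\mathcal M(p,\Delta)$ satisfies the following.
\begin{enumerate}
\item[(i)] $\mu(\stb)\asymp1$, $\mu(\stc)\asymp\mumin\asymp\nu$, $\tmix\lesssim t_0$ and $\thit\lesssim D_0$.
\item[(ii)] Action $1$ is optimal at every state, and $\gap=\Delta$.
\item[(iii)] $\sigma_\stc^2:=\sigma^2(\stc,1)\asymp HD_0/m$. In particular, $\sigma_\stc\gtrsim1$.
\item[(iv)] $\E^{\pi^\star}_\stb\sum_t\gamma^t\one\{s_t=\stc\}\gtrsim m$, where $\pi^\star\equiv1$.
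\item[(v)] $-p\,\partial V^\star(\stb)/\partial p\asymp H$.
\end{enumerate}
\end{lemma}

\subsection{Proof of part (a)}

Suppose that some $\eta$ gives $\E\nrm{Q_T-Q^\star}\le\eps$ throughout $\mathfrak M(\eps/m)$. We derive a contradiction.

Each of $m$, $D_0$ and $1/\nu$ is at most $H$. Hence $\eps\le H^{5/2}/\sqrt T$ for $c\le1$, and
\begin{equation}\label{eq:tiny}
H^6\eps\le C_1^{-1/2}.
\end{equation}
The right side can be made as small as needed.

\paragraph{Step 1: the learning rate cannot be small.}
Consider an MDP with one state and two actions, with rewards $1$ and $0$. Let the behavior policy take the first action with probability $\nu/C_0\le1/2$. This instance belongs to the class.

The first action is always greedy, and each of its updates multiplies its error by $1-\eta/H$. Its mean error at time $T$ is therefore
\[
H\Big(1-\frac{\eta\nu}{C_0H}\Big)^T\ge H\exp\Big(-\frac{2\eta\nu T}{C_0H}\Big).
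\]
This must be at most $\eps$, and so
\begin{equation}\label{eq:etalow}
\eta\nu T\ge\tfrac12C_0H\log(H/\eps).
\end{equation}

\paragraph{Step 2: passing to stationary iterates.}
From now on take $\mathcal M(p_0,\Delta)$ with $\Delta=\eps/m$, and a two-sided stationary trajectory. Run \eqref{eq:Q} from zero at time $-k$. The update is monotone, so the iterate at time $t$ increases with $k$ to a limit $Q^\infty_t$. This limit obeys \eqref{eq:Q}, is a function of $(\dots,x_{t-1},s_t)$, and is jointly stationary with the trajectory.

From any state, the mean time to visit a given pair $\lceil1/\eta\rceil$ times is $\lesssim D_0+1/(\eta\nu)$, by Lemma~\ref{lem:hard}(i) and Kac's formula. Split time into frames of length $F\asymp D_0+1/(\eta\nu)$. By Markov's inequality, $F$ can be chosen so that, given the past, a frame visits all six pairs that often with probability at least $1/2$.

The distance $\nrm{Q^\infty_t-Q_t}$ never increases. Over a frame with that many visits, it is multiplied by at most $\gamma+(1-\gamma)/e\le1-\frac1{2H}$. Consequently,
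\[
\E\nrm{Q^\infty_T-Q_T}\le H\Big(1-\frac1{4H}\Big)^{\lfloor T/F\rfloor}\le\eps .
\]
The last step holds for large $C_0$ and $C_1$. It uses $T/F\gtrsim\min\{\eta\nu T,T/H\}$, the bound \eqref{eq:etalow}, and $H/\eps\le\sqrt T/c$.

By stationarity, $Y:=\nrm{Q^\infty_0-Q^\star}$ satisfies $\E Y\le2\eps$. Write $\E_\stc$ for the expectation given $s_0=\stc$. Since $Y\le H$ and $\mu(\stc)\gtrsim1/H$,
\begin{equation}\label{eq:Y}
\E_\stc Y^2\lesssim H^2\eps,\qquad \E_\stc Y^4\lesssim H^4\eps .
\end{equation}

\paragraph{Step 3: the two actions at $\stc$ fluctuate.}
Let $X_t=Q^\infty_t(\stc,1)-Q^\infty_t(\stc,2)-\Delta$, so that $|X_0|\le2Y$. On the event $s_0=\stc$, the update \eqref{eq:Q} gives
\[
X_1=(1-\eta/2)X_0+\eta\chi U,\qquad U=1+\gamma V^\infty_0(s_1)-\tfrac12\big(Q^\infty_0(\stc,1)+Q^\infty_0(\stc,2)+\Delta\big).
\]
Here $\chi=1$ if $a_0=1$, and $\chi=-1$ otherwise. The two actions share one transition law, so $\chi$ is a uniform sign independent of $(X_0,U)$. The process $X_t$ is stationary and moves only at visits to $\stc$. Hence $X_0$ and $X_1$ have the same law given $s_0=\stc$.

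We have $|U|\le2H$, and $U$ is within $2Y$ of $\gamma(V^\star(s_1)-P_{(\stc,1)}V^\star)$. Let $\varsigma^2=\E_\stc[U^2\mid Q^\infty_0]$. Then $|\varsigma-\sigma_\stc|\le2Y$. By \eqref{eq:tiny} and \eqref{eq:Y}, it follows that $\E_\stc\varsigma^2\asymp\sigma_\stc^2$ and $\E_\stc\varsigma^4\lesssim\sigma_\stc^4$.

Equating the first two moments of $X_0$ and $X_1$ gives
\[
\E_\stc X_0=0,\qquad \E_\stc X_0^2\asymp\eta\sigma_\stc^2 .
\]
In particular $\eta\lesssim H^2\eps$ by \eqref{eq:Y}, and so $\eta H^4\lesssim C_1^{-1/2}$. Equating fourth moments and applying the Cauchy--Schwarz inequality gives
\[
\eta\,\E_\stc X_0^4\lesssim\eta^2\sigma_\stc^2\big(\E_\stc X_0^4\big)^{1/2}+\eta^4H^4 .
\]
Hence $\E_\stc X_0^4\lesssim\eta^2\sigma_\stc^4$. H\"older's inequality now yields
\[
\E_\stc|X_0|\ge\frac{(\E_\stc X_0^2)^{3/2}}{(\E_\stc X_0^4)^{1/2}}\gtrsim\sigma_\stc\sqrt\eta .
\]
Since $X_0$ has mean zero, there is a universal constant $c'>0$ such that
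\begin{equation}\label{eq:J}
J:=\E_\stc\big[V^\infty_0(\stc)-Q^\infty_0(\stc,1)\big]=\E_\stc(-X_0-\Delta)_+\ge c'\sigma_\stc\sqrt\eta-\Delta .
\end{equation}

\paragraph{Step 4: the overestimation accumulates.}
Define
\[
\widetilde Q(s,a)=\E[Q^\infty_0(s,a)\mid s_0=s],\qquad \widetilde V(s)=\E[V^\infty_0(s)\mid s_0=s].
\]
By stationarity, the mean change of each entry in one step is zero. The action $a_0$ is independent of the past given $s_0$, and so
\[
\widetilde Q(x)=r(x)+\gamma\sum_sP(s\,|\,x)\,\E[V^\infty_0(s)\mid x_0=x].
\]

We claim that $\E[V^\infty_0(s)\mid x_0=x]\ge\widetilde V(s)-\eta H$. If $s$ is the state of $x$, the left side equals $\widetilde V(s)$. Otherwise, let $i<0$ be the last visit to state $s$. Only the update at time $i$ separates $V^\infty_i(s)$ from $V^\infty_0(s)$, so these differ by at most $\eta H$. Given the value of $i$ and the event $x_0=x$, the Markov property shows that $V^\infty_i(s)$ has mean $\widetilde V(s)$. This proves the claim.

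It follows that for every $s$,
\[
(\widetilde V-V^\star)(s)\ge J\one\{s=\stc\}+\gamma P_{(s,1)}(\widetilde V-V^\star)-\eta H .
\]
Iterate this inequality from $\stb$. Using $J\ge0$, Lemma~\ref{lem:hard}(iv) and $(\widetilde V-V^\star)(\stb)\le\E Y/\mu(\stb)\lesssim\eps$, we obtain $mJ\lesssim\eps+\eta H^2$. By \eqref{eq:J} and $m\Delta=\eps$,
\[
m\sigma_\stc\sqrt\eta\lesssim\eps+\eta H^2 .
\]
The last term can be absorbed into the left side, because $\eta H^4\lesssim C_1^{-1/2}$ and $m\sigma_\stc\gtrsim1$. Finally, \eqref{eq:etalow} gives $\eta\ge H/(\nu T)$. With Lemma~\ref{lem:hard}(iii), we arrive at
\[
\eps\gtrsim\sqrt{\eta\,mHD_0}\ge\sqrt{mH^2D_0/(\nu T)}=\eps/c .
\]
This is a contradiction for small $c$.\qed

\subsection{Proof of part (b)}

Take $m=H$, so that $p_0=1/(2D_0)$. Let $\zeta=c''\sqrt{D_0/(\nu T)}\le1/2$ for a small constant $c''$. Consider $\mathcal M(p_0,1/2)$ and $\mathcal M((1-\zeta)p_0,1/2)$, both started at $\stb$. They belong to $\mathfrak M(1/2)$. By Lemma~\ref{lem:hard}(v), their values of $Q^\star(\stb,1)$ differ by $\asymp H\zeta$.

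The two laws of the data differ only in the transitions out of $\stc$. The expected number of these is at most $T\mu(\stc)/\mu(\stb)\lesssim\nu T$. Each contributes $O(p_0\zeta^2)$ to the Kullback--Leibler divergence, so the total is $O((c'')^2)$. For small $c''$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point argument then shows that any estimator has mean error $\gtrsim H\zeta$ on one of the two instances.\qed

\section{Discussion}

The fourth power of the horizon requires two things at once: long travel times between states, and near-ties along near-optimal trajectories. If either is missing, classical Q-learning needs fewer samples than earlier bounds indicate. Without near-ties it is minimax optimal.

Several questions remain. Theorem~\ref{thm:lower} establishes sharpness over classes of instances, for large $T$ and, in part (a), for $m\ge\nu H$. We do not claim that \eqref{eq:intro} is tight for each individual MDP. For example, $\cE_\eps$ also counts ties between actions whose estimates carry no noise, and a sharper measure would weight each tie by its variance. It would also be useful to extend Lemma~\ref{lem:last} to learning rates that vary with time.

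\appendix

\section{Preliminaries on Markov chains}\label{app:mc}

Let $P_{\mathsf b}$ be the transition matrix of the states $(s_t)$, and regard $\mu$ here as a vector on $\cS$. The fundamental matrix $\Gamma=(I-P_{\mathsf b}+\one\mu^\top)^{-1}$ satisfies $\mu^\top\Gamma=\mu^\top$. For any finite irreducible chain it gives the hitting times through
\[
h(s,u)=\frac{\Gamma(u,u)-\Gamma(s,u)}{\mu(u)};
\]
see \citet[Section 2.2]{aldous}.

The reversed chain has fundamental matrix with entries $\mu(u)\Gamma(u,s)/\mu(s)$. Its hitting times $\overleftarrow h$ therefore obey the classical reversal identity
\begin{equation}\label{eq:rev}
\overleftarrow h(s,u)=h(u,s)+\varphi(u)-\varphi(s),
\end{equation}
where
\[
\varphi(u):=\frac{\Gamma(u,u)}{\mu(u)}-1=\sum_s\mu(s)h(s,u)=\sum_s\mu(s)\overleftarrow h(s,u).
\]
In particular $0\le\varphi\le\thit$. Reaching a state takes no longer than reaching a pair at that state, so \eqref{eq:rev} also gives $\thit\le2\max\overleftarrow h\le2\mathfrak h_\star$.

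For an aperiodic chain,
\[
\Gamma(u,u)-\Gamma(s,u)=\sum_{t\ge0}\big(P_{\mathsf b}^t(u,u)-P_{\mathsf b}^t(s,u)\big).
\]
Any two rows of $P_{\mathsf b}^t$ are within total variation distance $2^{-\lfloor t/\tmix\rfloor}$. The sum is thus at most $2\tmix$, and $\thit\le2\tmix/\mumin$.

\section{Proofs of technical lemmas}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\paragraph{Part (a).}
Expand $(I-\gamma P^\star)^{-1}\mu^{-1}$ as a power series. The first term is $\mu^{-1}$, and every later term involves only pairs of the form $s^\star$. The last inequality follows from $1+\gamma H=H$.

\paragraph{Part (b).}
Starting at $s$, follow $\pi_{\mathsf b}$ until the first time $T_u$ at which $u$ is reached, and act optimally afterwards. Then
\[
V^\star(s)\ge\E[\gamma^{T_u}]V^\star(u)\ge\big(1-(1-\gamma)h(s,u)\big)V^\star(u)\ge V^\star(u)-\thit .
\]
Hence $\spn\le\thit$, and clearly $\spn\le H$.

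Now let $f=\max V^\star-V^\star$, which takes values in $[0,\spn]$. For $x=(s,a)$ we have $V^\star(s)\ge\gamma P_xV^\star\ge P_xV^\star-1$. Thus $f(s)\le P_xf+1$, and so $f(s)^2-(P_xf)^2\le2\spn$. Using also $(1-\gamma)f(s)^2\le\spn$, we get
\[
\sigma^2(x)\le\gamma\big(P_xf^2-(P_xf)^2\big)\le\gamma P_xf^2-f(s)^2+3\spn .
\]
The discounted sum of the right side telescopes under any policy, which gives $W^\pi\le3H\spn$. Finally, $\sigma^2\le\spn^2\le H\spn$.

\paragraph{Part (c).}
The first bound holds because each action distribution has entropy at most $\log|\cA|$. For the second, put $\lambda=\log(H|\cA|)/\Delta$. Jensen's inequality gives
\[
\sum_a\pi(a\,|\,s)\log\frac1{\pi(a\,|\,s)}\le\lambda\sum_a\pi(a\,|\,s)g(s,a)+\log\sum_ae^{-\lambda g(s,a)} .
\]
The last term is at most $\log|\cA|$ on $\cS_\Delta$, and at most $|\cA|e^{-\lambda\Delta}=1/H$ elsewhere. Take the discounted sum along $\pi$ and apply \eqref{eq:pd}.\qed

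\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

We follow \citet[Section 5]{pengQ}, keeping track of the individual probabilities $\mu(x)$. Let $\ell$ be the last visit to $x$ before time $t$, and define
\[
M_t(x,y)=\E[R_t(x)\mid x_t=y],\qquad F(x,y)=\sum_{t=0}^{n-1}M_t(x,y),\qquad A(x,y)=\E[t-\ell\mid x_t=y].
\]
By stationarity, $A$ does not depend on $t$. Write $f(x)=F(x,x)$ and $F_{\max}=\max_{x,y}F(x,y)$.

\paragraph{Reduction to a bound on $F_{\max}$.}
The vector $R_{t+k}$ is the image of $R_k$ under a nonnegative matrix determined by $(x_j)_{j\ge k}$. Conditioning on these variables and using stationarity, we find
\[
M_{t+k}(x,y)\le M_t(x,y)\max_{x',y'}M_k(x',y').
\]
Since $R_k\le\one$, each $M_t(x,y)$ is nonincreasing in $t$, and so $M_n\le F_{\max}/n$. It thus suffices to show that
\begin{equation}\label{eq:Fmax}
F_{\max}\le8\kappa/\eta+6\thit .
\end{equation}
Indeed, \eqref{eq:Fmax} gives $M_n\le1/e$, and hence $M_t\le e^{-\lfloor t/n\rfloor}$.

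\paragraph{Recursive relations.}
If $\ell<0$, then $R_t(x)=1$. If $\ell=i\ge0$ and $s_{i+1}=s$, then, as in the proof of Lemma~\ref{lem:last}, the conditional mean of $R_t(x)$ is $(1-\eta)M_i(x,x)+\eta\gamma M_i(s^\star,x)$. The joint law of $(t-\ell,s_{\ell+1})$ given $x_t=y$ does not depend on $t$. Summing over $t<n$ therefore gives
\[
F(x,y)\le A(x,y)+(1-\eta)f(x)+\eta\gamma\,\E[F(s_{\ell+1}^\star,x)\mid x_t=y].
\]
We use this once for general $y$, and once for $y=x$ together with \eqref{eq:last}:
\begin{equation}\label{eq:F}
F(x,y)\le A(x,y)+f(x)+\eta F_{\max},\qquad f(x)\le\frac1{\eta\mu(x)}+\gamma\sum_uP(u\,|\,x)F(u^\star,x).
\end{equation}

\paragraph{Bounding the mean ages.}
Let $z=(u,a')$ and $x=(s,a)$, and condition on $x_t=x$. Going back to the latest time $i\le t$ with $s_i=u$ takes $\overleftarrow h(s,u)$ steps on average. Given $s_i=u$, the earlier trajectory is independent of $a_i$. By \eqref{eq:last}, going back from $i$ to the previous visit to $z$ takes another $1/\mu(z)$ steps on average. With \eqref{eq:rev}, this yields
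\[
A(z,x)\le h(u,s)+\varphi(u)-\varphi(s)+\frac1{\mu(z)}\le2\thit+\kappa .
\]
A return to the pair $x$ requires reaching the state $s$. Hence $\sum_uP(u\,|\,x)h(u,s)\le1/\mu(x)$.

\paragraph{Conclusion.}
Extend $\varphi$ to $\cX$ by $\varphi(s,a)=\varphi(s)$. Substituting the last two bounds into \eqref{eq:F} gives
\[
(I-\gamma P^\star)f\le(\eta^{-1}+1)\mu^{-1}+\gamma P^\star\mu^{-1}+\gamma(P^\star-I)\varphi+\eta F_{\max}\one .
\]
Multiply by the nonnegative matrix $(I-\gamma P^\star)^{-1}$. The first two terms contribute at most $3\kappa/\eta$. The third contributes
\[
(1-\gamma)(I-\gamma P^\star)^{-1}\varphi-\varphi\le\thit\one .
\]
Thus $\nrm f\le3\kappa/\eta+\thit+\eta HF_{\max}$. The first inequality in \eqref{eq:F} now gives
\[
F_{\max}\le4\kappa/\eta+3\thit+2\eta HF_{\max}.
\]
Since $\eta H\le1/4$ and $F_{\max}\le n<\infty$, this proves \eqref{eq:Fmax}.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

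\paragraph{The behavior chain.}
Recall that $\alpha,\theta\le1/2$ and $p\le\theta$. The balance equations give
\[
\mu(\stc)=\frac{\alpha+1-\theta}2\,\mu(\stg)\asymp\mu(\stg),\qquad
\frac{\mu(\stb)}{D_0}=\frac\theta2\mu(\stg)+p\,\mu(\stc)\asymp\theta\mu(\stg).
\]
Hence $\mu(\stg)\asymp\nu\mu(\stb)$ and $\mu(\stb)\asymp1$. From any state, the chain is at $\stb$ two steps later with probability at least $\theta/4$. A coupling argument gives $\tmix\lesssim t_0$, and then $\thit\le2\tmix/\mumin\lesssim D_0$. This proves (i).

\paragraph{The optimal policy.}
Let $V$ be the value of always taking action $1$, and let $T_u$ be the time at which this policy first reaches state $u$. Reward is lost only at $\stb$, so
\[
H-V(s)=\E_s[\gamma^{T_\stb}]\,(H-V(\stb)).
\]
Under this policy, every path from $\stg$ to $\stb$ passes through $\stc$. Hence $V(\stg)\ge V(\stc)\ge V(\stb)$. A one-step switch to action $2$ therefore loses $1/2$ at $\stb$, at least $1$ at $\stg$, and $\Delta$ at $\stc$. This proves (ii).

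\paragraph{The values.}
First-step analysis gives
\[
z:=\E_\stg\gamma^{T_\stc}=\frac{\gamma m}{2+\gamma m},\qquad
z':=\E_\stb\gamma^{T_\stg}=\frac{\gamma H}{D_0+\gamma H},\qquad
\rho:=\E_\stg\gamma^{T_\stb}=\frac{\gamma zp}{1-\gamma z+\gamma zp},
\]
and
\[
H-V(\stb)=\frac{1/2}{1/H+\gamma(1-\rho)/D_0}.
\]
Since $\gamma\ge1/2$, $1\le m\le H$ and $D_0\le H$, we have $z\asymp z'\asymp1$, $1-\gamma z\asymp1/m$ and $p\gtrsim1/m$. It follows that
\[
\rho\asymp1,\qquad 1-\rho\asymp\frac1{mp}\asymp\frac{D_0}H,\qquad H-V(\stb)\asymp H .
\]
Consequently $V(\stg)-V(\stb)=(1-\rho)(H-V(\stb))\asymp D_0$. Thus $\sigma_\stc^2\asymp pD_0^2\asymp HD_0/m$, which is (iii).

The discounted number of visits to $\stc$ from $\stb$ equals
\[
\frac{zz'}{1-\gamma z+\gamma zp(1-z')}.
\]
Its denominator is $\lesssim1/m+pD_0/H\lesssim1/m$, which gives (iv).

Finally, $p\,\partial\rho/\partial p=\rho(1-\rho)$. Differentiating the formula for $H-V(\stb)$ yields
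\[
-p\,\frac{\partial V(\stb)}{\partial p}=\frac{2\gamma\rho(1-\rho)}{D_0}\,(H-V(\stb))^2\asymp H,
\]
which is (v).\qed

\end{document}
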